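# BEYOND THE BUDGET THRESHOLD: ONLINE KERNEL CLASSIFICATION AGAINST COMPETITORS OF ANY NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online kernel classifier that stores at most $B$ examples can learn any sequence separated with unit margin by a function of norm $U$, provided that $U^2<B+1$. Once $U^2\ge B+1$, every deterministic classifier can be made to err on every round. We determine, up to constant factors, what randomized classifiers can achieve in this regime. We assume that the kernel is bounded by 1 and that the sequence is fixed in advance. Algorithms access instances only through the kernel, and may predict with any function of the kernel values. Whenever $U^2\ge B+1$, the optimal long-run mistake rate $\rho$ on separable sequences satisfies both $\frac12-\rho=\Theta(B/U^2)$ and $\rho=\Theta(1-B/U^2)$. The first estimate comes from a relative mistake bound that holds on arbitrary sequences and against competitors of every norm. The advantage over guessing that it guarantees is optimal up to a constant factor and a lower-order term. Both estimates are attained in polynomial time. We also show that any number of classifiers on a common stream can share $B$ stored instances, with guarantees that do not depend on their number.

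**Key words.** online classification, kernel methods, memory budget, randomized algorithms, learning theory

**AMS subject classifications.** 68T05, 68Q32

## 1. Introduction.

A kernel classifier predicts by comparing the current instance with stored examples. Their number governs its memory and its running time, so it is natural to cap this number by a budget $B$. The budget is dictated by the hardware. The norm $U$ of a good classifier is dictated by the data, and nothing ensures that the two are compatible. This paper asks how much accuracy can be retained when the budget is too small for the problem.

Crammer, Kandola, and Singer [4] introduced online classification on a budget. Dekel, Shalev-Shwartz, and Singer [6] proved the first mistake bound, for their Forgetron algorithm, against competitors of norm $O(\sqrt{B/\log B})$. They also identified a barrier: with $B+1$ orthonormal instances, an adversary can force a mistake on every round, while a competitor of norm $\sqrt{B+1}$ suffers no loss.

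Later work approached this barrier from below. The randomized algorithm of Cesa-Bianchi and Gentile [2] handles norms up to any fixed fraction of $\sqrt B$. The deterministic Ahpatron of Liao et al. [10] handles norms up to $\sqrt B/4$. Zhao et al. [16] obtained a regret bound over $T$ rounds with a term of order $UT/\sqrt B$, and Li and Liao [9] gave data-dependent refinements. Lower bounds under a different constraint, the total number of kernel evaluations, were proved by Cesa-Bianchi, Mansour, and Shamir [3]. When $U^2\ge B+1$, none of the upper bounds above guarantees worst-case accuracy better than a coin toss, even on separable data.

We show that learning continues on the other side of the barrier, provided that the algorithm is randomized and the sequence does not depend on its random choices. On separable sequences, the best advantage over guessing is of order $B/U^2$, and the best mistake rate is of order $1-B/U^2$. Thus accuracy grows linearly with the first stored examples, and the mistake rate vanishes linearly as the budget approaches $U^2$. Up to constants, orthonormal instances are the hardest case throughout.

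Separability is not needed for the first estimate. Let $L(g)$ be the cumulative hinge loss of a competitor $g$, and put $A=T-L(g)$. We give one algorithm whose number of mistakes $M$ satisfies
$$
\mathbb E[M]\ \le\ \frac T2-\Omega\left(\min\left\{A,\ \frac{BA^2}{\|g\|^2T}\right\}\right)+B(B+\ln T)
$$
for every $g$ with $A>0$. To our knowledge, this is the first bound for a fixed budget that remains informative at every norm.

The main difficulty is that the signal is much weaker than the sampling noise. A natural estimate of the margin from $B$ sampled examples has mean of order $B/U^2$, while its fluctuations can be of constant order. Taking its sign, or clipping it, may introduce a bias that exceeds the signal. We therefore replace the usual sum of kernel values by a product of complex numbers. After the stored examples are orthogonalized, this product is always bounded, and its expectation can be computed with a very small error. The resulting predictor is not a linear combination of kernel values. Near the barrier we use a second algorithm, which does predict with such a combination.

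Several ingredients are borrowed. Products of the form $\prod_k(1+\mathrm i a_k)$ were used by Salem and Zygmund [13] and McLeish [11] to prove central limit theorems. Projection onto sampled instances is the Nyström method [15], studied for margins by Balcan, Blum, and Vempala [1]. Projected updates appear in the Projectron [12], and unbiased removal in [16]. Halving a set of examples is a standard step in coreset constructions [7, 8].

Sec. 2 defines the model, states the main theorem, and proves the lower bound. Sec. 3 and Sec. 4 develop the tools that Sec. 5 combines into our main algorithm. Sec. 6 treats budgets close to $U^2$ and completes the proof of the main theorem. Sec. 7 takes up the question, raised in [6], of many classifiers with a common memory. Sec. 8 lists open problems.

## 2. Problem Setting.

Let $K$ be a positive semidefinite kernel with $K(x,x)\le1$, and let $\mathcal H$ be its reproducing kernel Hilbert space. We identify an instance $x$ with $K(x,\cdot)\in\mathcal H$, so that $\|x\|\le1$ and $g(x)=\langle g,x\rangle$. The examples are $(x_1,y_1),\dots,(x_T,y_T)$ with $y_t\in\{-1,+1\}$, and we write $z_t=y_tx_t$. For $g\in\mathcal H$ define
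$$
L_t(g)=\max\{0,1-\langle g,z_t\rangle\},\qquad L(g)=\sum_t L_t(g),\qquad A(g)=T-L(g)=\sum_t\min\{1,\langle g,z_t\rangle\}.
$$
Thus $A(g)$ is the improvement of $g$ over the zero function. A sequence is *$U$-separable* if $L(g)=0$ for some $g$ with $\|g\|\le U$.

An *algorithm with budget $B\ge1$* begins round $t$ with an active set $I_t\subseteq\{1,\dots,t-1\}$ of size at most $B$. It may evaluate $K$ on pairs of instances indexed by $I_t\cup\{t\}$, and has no other access to instances. It predicts a label, receives $y_t$, and chooses $I_{t+1}\subseteq I_t\cup\{t\}$. It knows $T$, may use random bits, and may keep numbers that it has computed. Our algorithms keep $O(B^2)$ such numbers, while our lower bounds allow arbitrarily many.

Throughout, the sequence is fixed before the algorithm runs. We often describe a prediction by a number $p_t\in[-1,1]$, meaning that $+1$ is predicted with probability $(1+p_t)/2$. The number of mistakes $M$ then satisfies
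$$
\mathbb E[T-2M]=\mathbb E\sum_t y_tp_t. \tag{2.1}
$$

The optimal long-run mistake rate is
$$
\rho(B,U)=\limsup_{T\to\infty}\ \frac1T\ \inf\ \sup\ \mathbb E[M],
$$
where the infimum is over algorithms with budget $B$ and the supremum is over kernels and $U$-separable sequences.

Recall that the Perceptron starts from $f=0$ and adds $z_t$ to $f$ whenever $\langle f,z_t\rangle\le0$. For every $h\in\mathcal H$,
$$
\|h\|^2-\|h-z_t\|^2\ \ge\ 2\langle h,z_t\rangle-1. \tag{2.2}
$$
Taking $h=g-f$ shows that each update decreases $\|g-f\|^2$ by at least $1-2L_t(g)$. On a $U$-separable sequence there are therefore at most $\lfloor U^2\rfloor$ updates, and $\rho(B,U)=0$ when $U^2<B+1$. Our main theorem covers all remaining cases.

THEOREM 2.1. *Let $U^2\ge B+1$ and $\kappa=B/U^2$. Then*
$$
\frac{\kappa}{384}\ \le\ \frac12-\rho(B,U)\ \le\ \kappa
\qquad\text{and}\qquad
\frac{1-\kappa}{4}\ \le\ \rho(B,U)\ \le\ 672\,(1-\kappa).
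$$
*If $U^2$ is an integer and $B\in\{1,U^2-1\}$, then $\rho(B,U)=(1-\kappa)/2$.*

The proof is completed in Sec. 6.

**What no algorithm can achieve.** Randomization is essential. Following [6], let the examples be $(ye_h,y)$, where $e_1,\dots,e_{B+1}$ are orthonormal and $y=\pm1$. They are separated by $g=\sum_he_h$. On each round some $e_h$ is orthogonal to every active instance. A deterministic algorithm gives the same prediction on $e_h$ and $-e_h$, so one of the two forces a mistake. A random version of this construction limits randomized algorithms.

PROPOSITION 2.2. *Let $U\ge1$, $0<a\le1$, and $N=\lfloor U^2/a^2\rfloor$. For every $T$ and every algorithm with budget $B$, there are a sequence for the dot-product kernel and a function $g$ such that $\|g\|\le U$, $A(g)\ge aT$, and*
$$
\mathbb E[T-2M]\ \le\ \min\left\{\lceil aT\rceil,\ \frac{BT}{N}\right\}\ \le\ \min\left\{\lceil aT\rceil,\ \frac{2a^2BT}{U^2}\right\}.
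$$

*Proof.* We give a random sequence for each term of the first minimum. Averaging then yields a fixed sequence.

Let the first $\lceil aT\rceil$ examples be $(e_1,+1)$, and let the others have instance $e_2$ and independent uniform labels. The function $g=e_1$ has $A(g)=\lceil aT\rceil$. The later rounds contribute zero to $\mathbb E[T-2M]$, which gives the first term.

For the second term, draw $y_t\in\{-1,+1\}$ and $h_t\in\{1,\dots,N\}$ uniformly and independently, and put $x_t=y_te_{h_t}$. The function $g=a\sum_he_h$ has norm at most $U$ and $A(g)=aT$. With probability at least $1-B/N$, the instance $x_t$ is orthogonal to every active instance. On this event $y_t$ is independent of everything the algorithm has seen. Each round thus contributes at most $B/N$. Finally, $N\ge U^2/(2a^2)$. □

## 3. Learning with One Stored Example.

Suppose that the algorithm holds a single example, whose index $\sigma_t$ is uniform among the earlier rounds. This is a reservoir sample of size one [14]. Let $p_1=0$ and $p_t=y_{\sigma_t}K(x_{\sigma_t},x_t)$ for $t>1$. In expectation this rule is the mean classifier familiar from kernel-target alignment [5]. The following inequality analyzes it for any order of the examples.

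LEMMA 3.1. *Let $\zeta_1,\dots,\zeta_W$ lie in the unit ball of $\mathcal H$. Let $\mu_t$ be the average of the first $t$ of them, with $\mu_0=0$. Then*
$$
\sum_{t=1}^W\langle\mu_{t-1},\zeta_t\rangle\ \ge\ \frac W2\|\mu_W\|^2+\frac12\sum_{t=1}^W\|\mu_{t-1}\|^2-2(1+\ln W).
$$

*Proof.* Since $\mu_t=\mu_{t-1}+(\zeta_t-\mu_{t-1})/t$,
$$
t\|\mu_t\|^2-(t-1)\|\mu_{t-1}\|^2=2\langle\mu_{t-1},\zeta_t\rangle-\|\mu_{t-1}\|^2+\frac{\|\zeta_t-\mu_{t-1}\|^2}{t}.
$$
The last term is at most $4/t$. Sum over $t$. □

COROLLARY 3.2. *On a $U$-separable sequence, the rule above satisfies $\mathbb E[T-2M]\ge T/U^2-3-2\ln T$.*

*Proof.* Take $\zeta_t=z_t$, so that $\mathbb E[y_tp_t]=\langle\mu_{t-1},z_t\rangle$. Separability gives $U\ge1$ and $\|\mu_t\|\ge1/U$ for all $t\ge1$. Apply Lemma 3.1 and Eq. (2.1). □

Our goal is to multiply this advantage by $B$. Averaging $B$ independent copies of the rule leaves it unchanged. Adding them would multiply it by $B$, but their sum need not lie in $[-1,1]$. The next section provides a bounded substitute for the sum.

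## 4. Landmarks and the Product Estimator.

Divide a fixed sequence of vectors $x_t$ in the unit ball into $n$ consecutive blocks of a common length $\ell$. From block $k$ draw an index $s_k$ uniformly, independently of the other blocks. We call $x_{s_k}$ the *landmark* of the block. Let $P_k$ be the orthogonal projection onto the span of the first $k$ landmarks, with $P_0=0$. For $t$ in block $k$, define the *residual* $r_t=x_t-P_{k-1}x_t$.

LEMMA 4.1. *For every $v\in\mathcal H$ and every choice of landmarks, $\sum_k\langle r_{s_k},v\rangle^2\le\|v\|^2$. Moreover, if $v$ is independent of the landmarks, then*
$$
\mathbb E\sum_t\langle r_t,v\rangle^2\ \le\ \ell\,\mathbb E\|v\|^2 .
$$

*Proof.* The vectors $r_{s_1},\dots,r_{s_n}$ are pairwise orthogonal and have norm at most 1. The first claim is therefore Bessel's inequality. Given $v$ and the first $k-1$ landmarks, the residuals of block $k$ are fixed and $s_k$ is uniform. Hence the expected sum over that block is $\ell\,\mathbb E\langle r_{s_k},v\rangle^2$. Sum over $k$ and use the first claim. □

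Now attach a fixed weight $c_t\in[-1,1]$ to each vector. Let $m_k$ be the average of $c_tx_t$ over block $k$, and let $w_j=m_1+\dots+m_j$. We fix $\lambda=1/8$ and define
$$
R_j(v)=\prod_{k=1}^j\Big(1+\mathrm i\lambda c_{s_k}\langle r_{s_k},v\rangle\Big)\exp\Big(\mathrm i\lambda\langle P_{k-1}m_k,v\rangle\Big), \tag{4.1}
$$
where $\mathrm i$ is the imaginary unit, $R_0=1$, and $w_0=0$.

The vector $P_{k-1}m_k$ can be accumulated while block $k$ passes. It lies in the span of the landmarks, as does $r_{s_k}$, so evaluating $R_j$ requires no other stored instance. Nevertheless, the mean of $R_j$ is governed by $w_j$, which involves every vector of the first $j$ blocks. Note also that $R_j(-v)$ is the complex conjugate of $R_j(v)$.

LEMMA 4.2. *Let $v$ be fixed with $\|v\|\le1$. Then $|R_j(v)|\le3/2$ for every choice of landmarks, and*
$$
\Big|\,\mathbb E R_j(v)-e^{\mathrm i\lambda\langle w_j,v\rangle}\Big|\ \le\ \lambda^2\sum_{k=1}^j\mathbb E\langle m_k-P_{k-1}m_k,v\rangle^2 .
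$$

*Proof.* By Lemma 4.1,
$$
|R_j(v)|^2\le\prod_k\big(1+\lambda^2\langle r_{s_k},v\rangle^2\big)\le e^{\lambda^2},
$$
which proves the first claim.

Put $b_k=\lambda\langle m_k-P_{k-1}m_k,v\rangle$. Given the first $k-1$ landmarks, the mean of $c_{s_k}r_{s_k}$ is $m_k-P_{k-1}m_k$. The conditional mean of $R_k(v)$ is therefore
$$
R_{k-1}(v)\,(1+\mathrm ib_k)\,e^{\mathrm i\lambda\langle P_{k-1}m_k,v\rangle}.
$$
Replacing $1+\mathrm ib_k$ by $e^{\mathrm ib_k}$ turns this into $R_{k-1}(v)e^{\mathrm i\lambda\langle m_k,v\rangle}$, whose second factor is not random. Since $|1+\mathrm ib-e^{\mathrm ib}|\le b^2/2$ for real $b$,
$$
\Big|\,\mathbb ER_k(v)-e^{\mathrm i\lambda\langle m_k,v\rangle}\,\mathbb ER_{k-1}(v)\Big|\le\tfrac34\,\mathbb E\,b_k^2 .
$$
The second claim follows by induction on $j$. □

The imaginary part of $R_j(v)$ is thus a bounded estimate of $\sin(\lambda\langle w_j,v\rangle)$. To use it, we must keep the argument of the sine small on average. We do so by evaluating it on residuals taken with respect to a second, more frequently renewed set of landmarks.

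## 5. The Product Perceptron.

Let $n=\lceil B/2\rceil$, $\ell=\lfloor T/n^2\rfloor$, and $W=n\ell$. We divide the first $nW$ rounds into $n$ *windows*, each consisting of $n$ blocks of length $\ell$. On the remaining rounds, of which there are fewer than $n^2$, we set $p_t=0$. The algorithm uses three independent samples.

* It draws one *local landmark* from each block and keeps it until the window ends. We write $Q_t$ for the projection onto the span of the local landmarks from earlier blocks of the current window.
* It draws one *global landmark* from each window. From now on $P_j$, $m_j$, $w_j$, and $R_j$ refer to the construction of Sec. 4 applied to these landmarks, with windows in the role of blocks and with the weights $c_t$ of Fig. 5.1.
* It keeps a reservoir index $\sigma_t$, uniform among the earlier rounds of the current window.

The last local landmark of a window and the last global landmark are never used. At most $2(n-1)+1\le B$ instances are therefore active. We write $\operatorname{clip}(a)$ for the point of $[-1,1]$ nearest to $a$.

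> **For** each window $j=1,\dots,n$
>
> &emsp;set $\theta_j=1-\frac{j-1}{2n}$, and set $f_t=0$ for the first round $t$ of the window
>
> &emsp;**For** each round $t$ of the window
>
> &emsp;&emsp;receive $x_t$ and compute
>
> &emsp;&emsp;(1) $p^{(1)}_t=\operatorname{clip}(\langle f_t,x_t\rangle)$
>
> &emsp;&emsp;(2) $p^{(2)}_t=\frac12c_{\sigma_t}K(x_{\sigma_t},x_t)$, or $0$ on the first round of the window
>
> &emsp;&emsp;(3) $p^{(3)}_t=\theta_j\operatorname{Im}R_{j-1}(x_t-Q_tx_t)$
>
> &emsp;&emsp;predict with $p_t=\frac13\big(p^{(1)}_t+p^{(2)}_t+p^{(3)}_t\big)$ and receive $y_t$
>
> &emsp;&emsp;set $\alpha_t=1$ if $\langle f_t,z_t\rangle<1$, and $\alpha_t=0$ otherwise
>
> &emsp;&emsp;set $c_t=\alpha_ty_t$ and $f_{t+1}=f_t+\frac{c_t}{\ell}Q_tx_t$
>
> &emsp;&emsp;update the three samples and the running sum for $P_{j-1}m_j$

FIG. 5.1. *The Product Perceptron.*

Lemma 4.2 ensures that $|p_t|\le1$. If the Gram matrix of the active set and the Gram–Schmidt coefficients are kept, a round takes $O(B)$ kernel evaluations and $O(B^2)$ elementary operations. No bound on the norm of the competitor is required as input.

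THEOREM 5.1. *For every sequence and every $g\in\mathcal H$ with $A(g)>0$, the Product Perceptron satisfies*
$$
\mathbb E[M]\ \le\ \frac T2-\min\left\{\frac{A(g)}{24},\ \frac{B\,A(g)^2}{384\,\|g\|^2\,T}\right\}+B(B+\ln T).
$$

By Proposition 2.2, the minimum is optimal up to a constant factor as $T\to\infty$, for every budget, every norm bound $U\ge1$, and every value of $A(g)/T$ in $(0,1]$.

We analyze the three parts of the prediction separately. In the next three lemmas, sums over $t$ range over window $j$, and $S_j=\sum_t(1-\alpha_t)$. Observe that $\sum_t\alpha_tz_t=Wm_j$. Observe also that the weights $\alpha_t$ depend only on the sequence and the local landmarks.

LEMMA 5.2. *For every $v\in\mathcal H$,*
$$
\sum_ty_tp^{(1)}_t\ \ge\ S_j+\Big\langle v,\sum_t\alpha_tQ_tz_t\Big\rangle-\frac\ell2\|v\|^2-\frac n2 .
$$

*Proof.* The definition of $\alpha_t$ gives $y_tp^{(1)}_t\ge(1-\alpha_t)+\alpha_t\langle f_t,z_t\rangle$. The ranges of the projections $Q_t$ increase within a window, so $f_t=Q_tf_t$ and $\langle f_t,z_t\rangle=\langle f_t,Q_tz_t\rangle$.

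Let $F=\frac1\ell\sum_t\alpha_tQ_tz_t$ be the hypothesis at the end of the window. Expanding the squared norm after each update gives
$$
\|F\|^2\le\frac2\ell\sum_t\alpha_t\langle f_t,z_t\rangle+\frac W{\ell^2}.
$$
Now use $\|F\|^2\ge2\langle v,F\rangle-\|v\|^2$ and $W=n\ell$. □

LEMMA 5.3. *We have*
$$
\mathbb E\sum_ty_tp^{(2)}_t\ \ge\ \mathbb E\Big[\frac W4\|m_j\|^2-\frac{S_j}4\Big]-(1+\ln T).
$$

*Proof.* Condition on the local landmarks. For a round $t$, let $\mu$ be the average of the vectors $\alpha_sz_s$ over the earlier rounds of the window, or zero if there are none. The conditional mean of $2y_tp_t^{(2)}$ is
$$
\langle\mu,z_t\rangle\ \ge\ \langle\mu,\alpha_tz_t\rangle-\tfrac12(1-\alpha_t)-\tfrac12\|\mu\|^2 .
$$
Sum over $t$ and apply Lemma 3.1 with $\zeta_t=\alpha_tz_t$. The terms $\|\mu\|^2$ cancel. □

LEMMA 5.4. *Let $v_j=\lambda\theta_jw_{j-1}$. Then*
$$
\mathbb E\sum_ty_tp^{(3)}_t\ \ge\ \mathbb E\Big[\Big\langle v_j,\sum_t\alpha_t(z_t-Q_tz_t)\Big\rangle-\frac{S_j}4-\frac32\lambda^2\ell\|w_{j-1}\|^2-\lambda^2\ell\sum_{k<j}\|m_k\|^2\Big].
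$$

*Proof.* Put $u_t=z_t-Q_tz_t$ and $b_t=\lambda\langle w_{j-1},u_t\rangle$. Since $\operatorname{Im}R_{j-1}$ is odd, $y_tp_t^{(3)}=\theta_j\operatorname{Im}R_{j-1}(u_t)$. Conditioning on all local landmarks fixes $u_t$ and the weights, and leaves the global landmarks independent and uniform. Lemma 4.2 therefore gives
$$
\mathbb E[y_tp_t^{(3)}]\ \ge\ \mathbb E\Big[\theta_j\sin b_t-\lambda^2\sum_{k<j}\langle m_k-P_{k-1}m_k,u_t\rangle^2\Big].
$$
From $\sin b\ge b-b^2/2$, $|b|\le\frac14+b^2$, and $0\le\theta_j\le1$, we obtain
$$
\theta_j\sin b_t\ \ge\ \theta_j\alpha_tb_t-\frac{1-\alpha_t}4-\frac32b_t^2 .
$$
It remains to sum the squared terms over the window. Up to sign, the vectors $u_t$ are the residuals for the local landmarks of window $j$. The vectors $w_{j-1}$ and $m_k-P_{k-1}m_k$ with $k<j$ are independent of those landmarks. Lemma 4.1 gives
$$
\mathbb E\sum_tb_t^2\le\lambda^2\ell\,\mathbb E\|w_{j-1}\|^2,\qquad
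\mathbb E\sum_t\langle m_k-P_{k-1}m_k,u_t\rangle^2\le\ell\,\mathbb E\|m_k\|^2 ,
$$
and the lemma follows. □

*Proof of Thm. 5.1.* If $T<n^2$, then $\mathbb E[M]=T/2$ and $A(g)\le B^2$, so the claim holds. Assume that $T\ge n^2$.

Apply Lemma 5.2 with $v=v_j$, and add Lemmas 5.3 and 5.4. The projected and residual parts combine into $\langle v_j,Wm_j\rangle$. Summing over the windows and using Eq. (2.1), we get
$$
\begin{aligned}
3\,\mathbb E[T-2M]\ \ge\ \mathbb E\sum_{j=1}^n\Big[&\frac{S_j}2+\lambda W\theta_j\langle w_{j-1},m_j\rangle-2\lambda^2\ell\|w_{j-1}\|^2\\
&+\Big(\frac14-\lambda^2\Big)W\|m_j\|^2\Big]-\frac{n^2}2-n(1+\ln T).
\end{aligned} \tag{5.1}
$$

The decreasing factors $\theta_j$ were chosen to pay for the negative quadratic term. We have
$$
2\langle w_{j-1},m_j\rangle=\|w_j\|^2-\|w_{j-1}\|^2-\|m_j\|^2,
$$
while $\theta_j-\theta_{j+1}=1/(2n)$ and $\theta_n\ge1/2$. Summation by parts gives
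$$
\sum_j\theta_j\langle w_{j-1},m_j\rangle\ \ge\ \frac14\|w_n\|^2+\frac1{4n}\sum_j\|w_{j-1}\|^2-\frac12\sum_j\|m_j\|^2 .
$$
Substitute this into Eq. (5.1). Since $\lambda=1/8$, we have $\lambda W/(4n)=2\lambda^2\ell$, so the terms $\|w_{j-1}\|^2$ cancel. The coefficient of $\|m_j\|^2$ is $(\frac14-\lambda^2-\frac\lambda2)W\ge0$. With $S=\sum_jS_j$, we are left with
$$
3\,\mathbb E[T-2M]\ \ge\ \mathbb E\Big[\frac S2+\frac W{32}\|w_n\|^2\Big]-\frac{n^2}2-n(1+\ln T). \tag{5.2}
$$

We now bring in the competitor. Bound $\min\{1,\langle g,z_t\rangle\}$ by $\langle g,z_t\rangle$ when $\alpha_t=1$, and by 1 on all other rounds. This gives $A(g)\le S+W\langle g,w_n\rangle+n^2$. Hence, for every $s\in[0,\frac12]$,
$$
sA(g)\ \le\ \frac S2+\frac W{32}\|w_n\|^2+8s^2W\|g\|^2+\frac{n^2}2 .
$$
Since $W\le2T/B$ and $n\le B$, Eq. (5.2) implies
$$
3\,\mathbb E[T-2M]\ \ge\ sA(g)-\frac{16s^2\|g\|^2T}{B}-2B^2-B\ln T .
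$$
Choose $s=\min\{\frac12,\ BA(g)/(32\|g\|^2T)\}$. The first two terms on the right then sum to at least $sA(g)/2$, and rearranging proves the theorem. □

## 6. The Thinned Perceptron.

Thm. 5.1 does not show that the mistake rate is small when $B$ is close to $U^2$. For that we use a different observation. After $B$ updates on a separable sequence, the Perceptron hypothesis $f$ satisfies $\|g-f\|^2\le U^2-B$. What remains to be learned has a small norm and needs little memory. We free that memory by perturbing $f$ in a way that is nearly invisible on any fixed instance.

LEMMA 6.1. *Let $f$ be a sum of $B$ vectors from the unit ball, and let $d$ be an integer with $1\le d\le B/2$. From their Gram matrix one can construct, in $O(B^3)$ operations, a random $\xi$ such that $f+\xi$ is a linear combination of at most $B-d$ of the vectors and*
$$
\mathbb E\langle\xi,x\rangle^2\le\frac{12d}B\qquad\text{for every fixed }x\text{ with }\|x\|\le1 .
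$$

*Proof.* Form $\lfloor B/2\rfloor$ disjoint pairs, and apply the construction of Sec. 4 with the pairs as blocks. For pair $k$, let $\delta_k$ be the residual of the landmark minus the residual of the other member. Independently choose a uniformly random set $D$ of $d$ pairs, and put $\xi=\sum_{k\in D}\delta_k$.

If pair $k$ consists of the landmark $z$ and the other member $z'$, then
$$
z+z'+\delta_k=2z+P_{k-1}(z'-z),
$$
which lies in the span of the landmarks. Thus $f+\xi$ does not need the other member of any pair in $D$.

Given the earlier landmarks, $\delta_k$ has mean zero, so the cross terms in $\mathbb E\langle\xi,x\rangle^2$ vanish. By $(a-b)^2\le2a^2+2b^2$ and Lemma 4.1 with $\ell=2$, we have $\mathbb E\sum_k\langle\delta_k,x\rangle^2\le4$. Each pair belongs to $D$ with probability $d/\lfloor B/2\rfloor\le3d/B$. □

> INPUT: a budget $B$ and an integer $d$ with $1\le d\le B/2$
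>
> (1) run the Perceptron until it has made $B$ updates, and call its hypothesis $f$
>
> (2) draw $\xi$ as in Lemma 6.1 and discard the $d$ examples that are no longer needed
>
> (3) repeat the following *run*:
>
> &emsp;set $q=0$
>
> &emsp;on each round predict $\operatorname{sign}\langle f+\xi+q,x_t\rangle$
>
> &emsp;if $\langle f+\xi+q,z_t\rangle\le0$, add $z_t$ to $q$
>
> &emsp;after $d$ such updates, discard the examples added in this run

FIG. 6.1. *The Thinned Perceptron.*

The algorithm respects the budget, and every mistake causes an update. Its *restarting version* clears the active set and returns to step (1) after every $\lfloor B/d\rfloor$ runs.

THEOREM 6.2. *(a) If $L(g)=0$ and $\|g\|^2\le B+d/2$, the Thinned Perceptron satisfies*
$$
\mathbb E[M]\le192\,\frac dB\,T+2B .
$$
*(b) For every sequence and every $g$ with $\|g\|^2\le B+d/4$, the restarting version satisfies*
$$
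\mathbb E[M]\le12288\,\frac dB\,T+32\,\frac Bd\,L(g)+4B .
$$

*Proof.* Suppose that $\|g-f\|^2\le d/2$ at the end of step (1). On an update round of step (3), the vector $h=g-f-q$ satisfies
$$
\langle h,z_t\rangle=\langle g,z_t\rangle-\langle f+\xi+q,z_t\rangle+\langle\xi,z_t\rangle\ \ge\ 1-L_t(g)-|\langle\xi,x_t\rangle| .
$$
By Eq. (2.2), the update decreases $\|h\|^2$ by at least $1-2L_t(g)-2|\langle\xi,x_t\rangle|$. A complete run makes $d$ updates and starts with $\|h\|^2\le d/2$. Hence the set $J$ of update rounds in the complete runs that use this $f$ satisfies
$$
\sum_{t\in J}\big(|\langle\xi,x_t\rangle|+L_t(g)\big)\ \ge\ \frac{|J|}4 . \tag{6.1}
$$

(a) If step (1) never ends, then $M\le B$. Otherwise $\|g-f\|^2\le\|g\|^2-B\le d/2$. Eq. (6.1) and the Cauchy–Schwarz inequality give $|J|\le16\sum_{t=1}^T\langle\xi,x_t\rangle^2$. The sequence is fixed, so Lemma 6.1 yields $\mathbb E|J|\le192dT/B$. Finally, $M\le B+|J|+d$.

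(b) Call the period between two restarts a *cycle*. A cycle contains at most $2B$ mistakes. Consider a complete cycle on which $g$ has loss at most $d/8$. Its first step ends with
$$
\|g-f\|^2\le\|g\|^2-B+d/4\le d/2 ,
$$
and its runs make $|J|=d\lfloor B/d\rfloor\ge B/2\ge d$ updates. Eq. (6.1) gives $\sum_{t\in J}|\langle\xi,x_t\rangle|\ge|J|/8$, and therefore
$$
\sum_{t\in J}\langle\xi,x_t\rangle^2\ge\frac{|J|}{64}\ge\frac B{128}. \tag{6.2}
$$

Let $\tau=B^2/(3072d)$. Call a cycle *unlucky* if it reaches step (2) and the sum of $\langle\xi,x_t\rangle^2$ over the next $\lfloor\tau\rfloor$ rounds, truncated at $T$, is at least $B/128$. By Lemma 6.1 and Markov's inequality, each cycle is unlucky with probability at most $1/2$, given the history before it.

By Eq. (6.2), a cycle that is not unlucky is unfinished, or carries loss greater than $d/8$, or lasts more than $\tau$ rounds. There are at most $1+8L(g)/d+T/\tau$ such cycles. The expected number of all cycles is at most twice this quantity. Multiplying by $2B$ proves the claim. □

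*Proof of Thm. 2.1.* Let $N=\lfloor U^2\rfloor$. Proposition 2.2 with $a=1$ gives
$$
\rho(B,U)\ge\frac12\Big(1-\frac BN\Big). \tag{6.3}
$$
Since $N\ge U^2/2$ and $N-B\ge(U^2-B)/2$, this implies $\frac12-\rho\le\kappa$ and $\rho\ge(1-\kappa)/4$. Thm. 5.1 with $A(g)=T$ gives $\frac12-\rho\ge\kappa/384$.

The bound $\rho\le672(1-\kappa)$ is trivial if $\kappa<6/7$. Otherwise take $d=\lceil2(U^2-B)\rceil$, which satisfies $d\le3(U^2-B)\le B/2$. Thm. 6.2(a) gives $\rho\le576(1-\kappa)/\kappa\le672(1-\kappa)$.

It remains to show that Eq. (6.3) is an equality when $U^2=N$ and $B\in\{1,N-1\}$. For $B=1$ this is Corollary 3.2. For $B=N-1$, run the Perceptron. If it makes fewer than $N$ updates, we are done. If it makes an $N$th update, then $\|g-f\|^2\le0$, so $f=g$, and all $N$ summands of $f$ are available on that round.

If two summands coincide, merge them and predict with $g$ from then on. Otherwise discard a uniformly random summand $z$ and predict with the sign of $g-z$, tossing a fair coin at zero. We have
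$$
\langle g-z,z_t\rangle\ge1-\langle z,z_t\rangle\ge0,
$$
and the last inequality is strict unless $z=z_t$. Each later round is therefore a mistake with probability at most $1/(2N)$. □

## 7. Sharing the Budget.

Dekel, Shalev-Shwartz, and Singer [6] asked how a very large number of classifiers should use one limited memory. We consider $N$ tasks that observe the same instances, each with its own labels. At most $B$ instances may be stored in total, and each task may keep its own coefficients. Dividing the memory equally would leave $B/N$ instances per task. The landmarks of Sec. 4 do much better, because they are chosen without looking at labels.

THEOREM 7.1. *For any number $N$ of tasks, each of the following guarantees can be achieved for all tasks with $B$ shared instances and $O(B)$ additional numbers per task.*

*(a) The bound of Thm. 5.1.*

*(b) For every $g\in\mathcal H$, $\ \mathbb E[M]\le2L(g)+4\|g\|^2\lceil T/B\rceil$.*

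*Conversely, suppose that $10\le U^2\le B$ and $N\ge37B/U^2$. For every algorithm there is a sequence on which all tasks are $U$-separable and the expected number of mistakes, averaged over the tasks, is at least $U^2T/(148B)$.*

*Proof.* Part (a) holds because the three samples of Sec. 5 do not depend on labels.

For part (b), apply Sec. 4 with $B$ blocks of length $\ell=\lceil T/B\rceil$, padding the sequence with zero vectors. Each task runs the Perceptron on the projected instances $x_t-r_t$. Let $J$ be its set of update rounds, and let $Y=\sum_t\langle g,r_t\rangle^2$. Its final hypothesis $f$ satisfies
$$
\|f\|^2\le|J|,\qquad \langle g,f\rangle\ge|J|-L(g)-\sqrt{|J|\,Y}.
$$
Thus $|J|\le L(g)+\sqrt{|J|}\,(\|g\|+\sqrt Y)$, which implies $|J|\le2L(g)+2\|g\|^2+2Y$. Lemma 4.1 gives $\mathbb EY\le\ell\|g\|^2$, and (b) follows.

For the converse, let $d=\lfloor(U^2-2)/8\rfloor\ge U^2/18$ and $n=\lceil2B/d\rceil$. Then $16\le n\le37B/U^2\le N$. Draw the instances independently as $(e_0+e_h)/\sqrt2$, with $h$ uniform in $\{1,\dots,nd\}$. Partition these indices into $n$ groups of size $d$. Assign each task to a group so that every group receives at least $\lfloor N/n\rfloor\ge N/(2n)$ tasks.

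A task assigned to group $G$ has label $-1$ exactly when $h\in G$. It is separated by
$$
g=\sqrt2\Big(e_0-2\sum_{h\in G}e_h\Big),\qquad\|g\|^2=2+8d\le U^2 .
$$
On a given round, let $V$ be the set of indices absent from the active set. Then $|V|\ge nd/2\ge2d$, and all indices in $V$ produce the same kernel values. A task assigned to $G$ therefore errs with conditional probability at least
$$
\frac{\min\{|V\cap G|,|V\setminus G|\}}{nd}=\frac{|V\cap G|}{nd}.
$$
These quantities sum to at least $1/2$ over the groups. The average over the tasks is at least $1/(4n)\ge U^2/(148B)$. Averaging over the random sequence completes the proof. □

## 8. Discussion.

The barrier at $U^2=B+1$ marks the point where a bounded number of mistakes becomes impossible. Against a sequence fixed in advance, accuracy beyond this point declines gradually, and Thm. 2.1 gives its order at both ends. For sufficiently many separable tasks on a common stream, Sec. 7 gives a corresponding picture: the advantage is of order $B/U^2$ when $B\le U^2$, and the mistake rate is of order $U^2/B$ when $10\le U^2\le B$.

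Our bounds concern expectations, and [6] points out that individual runs of a randomized learner may vary. On separable sequences this does not affect the long-run rates. If either algorithm is restarted every $\lceil\sqrt T\rceil$ rounds with fresh randomness, the segments contribute independent mistake counts. For fixed $B$ and $U$, Hoeffding's inequality then gives the same rates, up to $o(1)$, with probability tending to one.

Several questions remain open. Our constants are far apart, and we have found the exact rate only for integer $U^2$ with $B=1$ or $B=U^2-1$. We conjecture that $\rho(B,U)=\frac12(1-B/U^2)$ for all integers $U^2>B$. We do not know whether an online algorithm can attain an advantage of order $B/U^2$ using only signs of kernel expansions, the form of hypothesis considered in [6]. Finally, we have no matching lower bound for the factor $B/d$ that multiplies the hinge loss in Thm. 6.2(b). Replacing it by a constant would extend the linear behavior near the barrier to noisy sequences.
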